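# Spurious Limits of Learned Zero Dynamics Policies: Relaxation of the Invariance Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Zero Dynamics Policy (ZDP) assigns desired actuated coordinates to each unactuated state. It is learned by minimizing the mean violation of invariance of its graph under an optimal controller, and zero loss transfers stability from the controller to the policy. We ask which policies are uniform limits of policies whose loss only *tends* to zero.

Under an almost-everywhere rank condition, we compute exactly the lowest limiting loss near a smooth policy. The whole residual, one component of it, or none of it survives, according to whether the actuated coordinates can turn the unactuated velocity in zero, one, or at least two directions. For the cartpole under LQR, a policy that lets the pole fall freely is a limit of policies with vanishing loss.

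We then impose exact controlled invariance and valid relative degree. For controllable single-input linear systems in strict normal form with at least two unactuated states, this gives a dichotomy. The loss is lower semicontinuous if the relative degree is one, or if it is odd and there are exactly two unactuated states. Otherwise it is arbitrarily small near every controlled invariant policy.

Finally, for a Lipschitz controller with an exponential Lyapunov function, small loss implies practical stability under a $C^\alpha$ bound on the policy with $\alpha>1/2$. This fails at $\alpha=1/2$.

## I. Introduction

An underactuated system can be stabilized by driving its state to a manifold on which the remaining motion, the *zero dynamics*, is stable [3]. Compton, Jimenez Rodriguez, Csomay-Shanklin, Yue and Ames [1] represent this manifold as the graph of a *Zero Dynamics Policy*. They learn the policy by minimizing the expected residual of the equation that makes the graph invariant under an optimal controller. A discrete-time version has been demonstrated on a hopping robot [2]. The justification in [1] applies when the loss is exactly zero, whereas training only makes it small.

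The difference matters because the policy enters its invariance equation twice. It is the unknown being transported, and it also determines the vector field that transports it. A policy can therefore lower its loss by steering trajectories into thin sets and violating the equation there. This paper determines how much residual can be hidden in this way.

Invariance residuals are also used to learn slow and forced invariant manifolds [4], [5]. The approximation theorem in [5] shows that a true manifold can be approximated with small residual, and we study the converse. In imitation learning, a small average error is known to be compatible with poor closed-loop behavior [6]. For physics-informed losses, known failures involve the choice of norm for Hamilton–Jacobi–Bellman equations [7], discontinuous coefficients [8], overfitting [9], and spurious critical points and shocks [10]. In the calculus of variations, Serrin's semicontinuity theorem [11] fails for noncoercive integrals of vector-valued maps [12], and relaxation of such integrals was studied in [13]. To our knowledge, none of these works computes the relaxation of an invariance loss or treats the constraint of controlled invariance.

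Our tools have classical origins. The iteration follows the corrugation method of Nash [14], and each step uses the area effect familiar from highly oscillatory inputs [15]. The positive result combines Young's inequality [16] with a commutator argument in the style of [17], [18].

This paper makes three contributions.

1. Theorem 1 gives an exact formula for the relaxed loss at every policy satisfying an almost-everywhere rank condition.
2. Theorem 2 treats exactly controlled invariant policies for systems in strict normal form. Under independence conditions, the outcome depends on the parity of the relative degree and the number of unactuated states. Corollary 1 gives the resulting classification for linear systems.
3. Theorem 3 derives practical stability from a small loss, a Lyapunov function for a Lipschitz controller, and a Hölder bound of exponent above $1/2$. The cartpole shows that this exponent is sharp.

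These results concern the exact expected loss, so no sampling error is involved. They describe what the value of the loss certifies. We make no claim about which policies gradient descent finds, or about networks of a fixed size.

## II. Preliminaries

We start from the actuation decomposition of [1]:

$$\dot\eta=F\eta+Gu,\qquad \dot z=\omega(\eta,z).\tag{1}$$

Here $\zeta=(\eta,z)\in\mathbb R^\gamma\times\mathbb R^d$, the pair $(F,G)$ is a chain of $\gamma$ integrators, and $\omega$ is smooth ($C^\infty$). Fix a continuous feedback $u^*(\zeta)$ and put $f=F\eta+Gu^*$. In [1] this feedback is optimal, but optimality will play no role.

The training domain $Z\subset\mathbb R^d$ is a compact box with the origin in its interior, carrying Lebesgue measure normalized to one. We write $L_w$ for the Lie derivative along $w$, $[\cdot]_\alpha$ for the Hölder seminorm on $Z$, and $\|\cdot\|_{C^\alpha}=\|\cdot\|_\infty+[\cdot]_\alpha$. Throughout, $1\le p<\infty$.

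**Definition 1.** A *policy* is a smooth map $\psi:Z\to\mathbb R^\gamma$. Its *zero dynamics* are $\dot z=w_\psi(z)\triangleq\omega(\psi(z),z)$. Its *residual* and *loss* are

$$R_\psi(z)=f(\psi(z),z)-D\psi(z)\,w_\psi(z),\qquad \mathcal L_p(\psi)=\|R_\psi\|_{L^p(Z)}.$$

The loss of [1], with uniform sampling, is $\mathcal L_1$. A sequence with $\mathcal L_p\to0$ also has vanishing loss under any bounded sampling density. Along the zero dynamics, $\eta=\psi(z)$ satisfies $\dot\eta=f-R_\psi$. Thus $R_\psi\equiv0$ exactly when the graph $\mathcal M_\psi$ is invariant under $u^*$, for as long as $z$ remains in $Z$.

**Definition 2.** The *relaxed loss* of a policy $\psi$ is

$$\overline{\mathcal L}_p(\psi)=\inf\Big\{\liminf_{k\to\infty}\mathcal L_p(\psi^k)\ :\ \text{policies }\psi^k\to\psi\text{ uniformly}\Big\}.$$

Uniform convergence of policies implies convergence of their zero dynamics trajectories on bounded time intervals. So if $\overline{\mathcal L}_p(\psi)=0$, policies of arbitrarily small loss reproduce the finite-time behavior of $\psi$.

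The answer will depend on how $\eta$ affects the *direction* of $\dot z$. Where $\omega\ne0$, define

$$S=\Big(I-\frac{\omega\omega^\top}{|\omega|^2}\Big)\partial_\eta\omega .$$

**Definition 3.** The *steering rank* of a state is the rank of $S$. A state is *regular* if $\omega\neq0$ there and $\min(\operatorname{rank}S,2)$ is constant nearby. At a regular state, let

$$\Pi=\begin{cases}I&\text{if }\operatorname{rank}S=0,\\ \text{the orthogonal projection onto the row space of }S&\text{if }\operatorname{rank}S=1,\\ 0&\text{if }\operatorname{rank}S\ge2.\end{cases}$$

A policy is *regular* if $(\psi(z),z)$ is regular for almost every $z\in Z$.

The regular states form an open set on which $\Pi$ is smooth. In expressions such as $\Pi R_\psi$, the matrix $\Pi$ is evaluated at $(\psi(z),z)$.

We use three standard facts.

- *Flow box theorem.* If $w(z_0)\ne0$ and $\xi\perp w(z_0)$, then near $z_0$ there is a smooth $\varphi$ with $L_w\varphi=0$ and $\nabla\varphi(z_0)=\xi$.
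- *Vitali's theorem.* If all sufficiently small balls about each point of an open set are admissible, then finitely many disjoint admissible balls fill the set up to arbitrarily small measure.
- If $L^p$ functions converge in distributions on an open set to an $L^p$ function, the norm of the limit on that set is at most the lower limit of the norms.

## III. Relaxation of the Invariance Loss

This section uses only the continuity of $f$ and the smoothness of $\omega$. It therefore applies to any number of inputs.

### A. Removing Residual by Corrugation

The basic perturbation has amplitude $1/N$ and oscillates at frequency $N^2$ across trajectories. One component of it moves trajectories sideways. The other converts that motion into a change of residual.

**Lemma 1.** *Let $\psi$ be a policy and $z_0$ an interior point with $w_\psi(z_0)\neq0$. Put $W(z)=\partial_\eta\omega(\psi(z),z)$. Suppose that $\xi\perp w_\psi(z_0)$, that $e=W(z_0)^\top\xi$ is a unit vector, and that $r_0\perp e$. Let $\varphi$ be a local first integral of $w_\psi$ with $\nabla\varphi(z_0)=\xi$. For $\varepsilon,\delta\in(0,1)$, define*

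$$\Gamma(s)=\sqrt{\varepsilon\delta}\,\cos s\;e+\sqrt{\varepsilon/\delta}\,\sin s\;r_0,\qquad A_0=2(1+|\xi|)(1+|r_0|)\sqrt{\varepsilon/\delta}.$$

*For every sufficiently small ball $B$ about $z_0$, every $\chi\in C_c^\infty(B,[0,1])$ and all large $N$, the function $v=N^{-1}\chi\,\Gamma(N^2\varphi)$ satisfies $|v|\le A_0/N$, $|Dv|\le A_0N$, and*

$$\big|R_{\psi+v}-R_\psi+\varepsilon\chi^2\cos^2(N^2\varphi)\,r_0\big|\le\varepsilon\delta.\tag{2}$$

*Proof.* Uniformly as $N\to\infty$,

$$Dv=N\chi\,\Gamma'\nabla\varphi^\top+O(N^{-1}),\qquad w_{\psi+v}=w_\psi+N^{-1}\chi W\Gamma+O(N^{-2}).$$

The bounds on $v$ and $Dv$ follow. Since $\nabla\varphi^\top w_\psi=0$ and $f$ is continuous,

$$R_{\psi+v}=R_\psi-\chi^2\,(\nabla\varphi^\top W\Gamma)\,\Gamma'+o(1).$$

On a small ball, $\nabla\varphi^\top W$ is as close as we wish to $e^\top$. Finally,

$$(e^\top\Gamma)\,\Gamma'=\varepsilon\cos^2 s\;r_0-\varepsilon\delta\sin s\cos s\;e,$$

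and the last term has norm at most $\varepsilon\delta/2$. ∎

Lemma 1 can reduce any residual that is orthogonal to some nonzero vector in the row space of $S$. In rank one these residuals form $\ker S$. In rank at least two, every residual qualifies. We now iterate.

**Lemma 2.** *Let $\psi$ be a regular policy and $\kappa\in(0,1)$. There are a policy $\tilde\psi$ and a measurable $m:Z\to[0,1]$ such that*

$$\|\tilde\psi-\psi\|_{C^{1/2}}\le\kappa,\qquad \int_Z m\le\kappa,\qquad \big|R_{\tilde\psi}-\Pi R_\psi-m(I-\Pi)R_\psi\big|\le\kappa\quad\text{a.e.}$$

*Moreover, $\tilde\psi=\psi$ near $\partial Z$ and near the zeros of $w_\psi$.*

*Proof.* Put $r=(I-\Pi)R_\psi$. Let $U_0$ be the set of interior points where $(\psi(z),z)$ is regular with positive steering rank. Choose an open $U$ with compact closure in $U_0$ and $|U_0\setminus U|\le\kappa/2$.

*Step 1: Directions.* We claim that there is a constant $C_0$ with the following property. For each $\delta>0$ there is $\sigma\in(0,\kappa/2)$ such that every state with $z\in\overline U$ and $|\eta-\psi(z)|\le\sigma$ has $\omega\ne0$ and admits a vector $\xi$ with

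$$\xi\perp\omega,\qquad|\xi|\le C_0,\qquad e\triangleq(\partial_\eta\omega)^\top\xi\ \text{ of unit length},\qquad|e^\top r(z)|\le\delta.\tag{3}$$

Indeed, vectors $\xi$ in the range of $S$ are orthogonal to $\omega$ and satisfy $(\partial_\eta\omega)^\top\xi=S^\top\xi$. In rank at least two, choose $e\perp r(z)$ in the span of two leading right singular vectors of $S$. In rank one, let $e$ span the row space. Then $|e^\top r(z)|=|\Pi(\eta,z)r(z)|$, which tends to zero uniformly with $\sigma$. In both cases the singular values involved are bounded below by compactness, which bounds $\xi$.

*Step 2: Parameters.* Choose $T$ with $\exp(-T/8)\le\kappa/2$. Let $\delta=\kappa/(3T+3)$, and take $\sigma$ from Step 1. Then choose $\varepsilon\in(0,1)$ so that

$$A\triangleq2(1+C_0)(1+\|R_\psi\|_\infty)\sqrt{\varepsilon/\delta}\le\kappa/12.$$

*Step 3: Induction.* We construct $\psi^k=\psi+v_1+\dots+v_k$, with each $v_k$ compactly supported in $U$, such that

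$$|v_k|\le A/N_k,\qquad|Dv_k|\le AN_k,\qquad N_1\ge2A/\sigma,\qquad N_{k+1}\ge2N_k.\tag{4}$$

In particular, $|\psi^k-\psi|\le\sigma$. We also construct continuous $m_k:Z\to(0,1]$ such that

$$|R_{\psi^k}-R_\psi+(1-m_k)r|\le3k\varepsilon\delta\ \text{ on }U,\qquad\int_Um_k\le(1-\varepsilon/8)^k.\tag{5}$$

Start with $m_0=1$. Given $\psi^k$, apply Lemma 1 at each $z_0\in U$, with $\xi,e$ from (3) and

$$r_0=m_k(z_0)(I-ee^\top)r(z_0).$$

On small balls about $z_0$ we have $|r_0-m_kr|\le2\delta$ and $\nabla\varphi\neq0$. Vitali's theorem gives finitely many disjoint such balls in $U$, with phases $\varphi_i$ and cutoffs $\chi_i$, for which $\int\sum_i\chi_i^2m_k\ge\frac12\int_Um_k$.

Let $v_{k+1}$ be the sum of the corresponding perturbations, with a common large $N_{k+1}$. Set

$$h=\sum_i\chi_i^2\cos^2(N_{k+1}^2\varphi_i),\qquad m_{k+1}=(1-\varepsilon h)m_k.$$

By (2), $|R_{\psi^{k+1}}-R_{\psi^k}+\varepsilon hm_kr|\le3\varepsilon\delta$. By the Riemann–Lebesgue lemma, $\int hm_k\ge\frac18\int_Um_k$ for large $N_{k+1}$. This proves (4) and (5) at step $k+1$.

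*Step 4: Conclusion.* Take $K=\lceil T/\varepsilon\rceil$ and $\tilde\psi=\psi^K$. Let $m=m_K$ on $U$, $m=1$ on $U_0\setminus U$, and $m=0$ elsewhere. Since $r=0$ almost everywhere outside $U_0$, (5) gives the claims about $m$ and $R_{\tilde\psi}$.

For $z\ne z'$, write $\nu=|z-z'|^{1/2}$. Splitting the sum at $N_k\nu=1$ and using (4),

$$\sum_k|v_k(z)-v_k(z')|\le\sum_k\min(2A/N_k,\,AN_k\nu^2)\le6A\nu.$$

Hence $\|\tilde\psi-\psi\|_{C^{1/2}}\le\sigma+6A\le\kappa$. ∎

### B. The Residual That Survives

The component $\Pi R_\psi$ cannot be removed, because it can be written in conservation form.

**Lemma 3.** *Let policies $\psi^k$ converge uniformly to a policy $\psi$, with $\mathcal L_1(\psi^k)$ bounded. Then $\Pi R_{\psi^k}\to\Pi R_\psi$ in distributions on the set of interior points where $(\psi(z),z)$ is regular. Here $\Pi$ is evaluated along $\psi$.*

*Proof.* The claim is local, and it is trivial in rank at least two. Relabel coordinates so that $\omega_1\ne0$ near the state considered. Then $\partial_\eta(\omega/\omega_1)$ has the same kernel as $S$.

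In rank one, some component $q=\omega_j/\omega_1$ has $\partial_\eta q\neq0$, and this row spans the row space of $S$. In rank zero, let $q$ be any component of $\eta$. In either case, completing $(q,z)$ to local coordinates shows that $\omega/\omega_1=P(q,z)$ for a smooth $P$. Let $Q(q,z)$ be a smooth primitive of $P$ in $q$.

Put $q^k(z)=q(\psi^k(z),z)$. The chain rule gives

$$\frac{\partial_\eta q\;R_{\psi^k}}{\omega_1}=\frac{\partial_\eta q\,f+\partial_zq\,\omega}{\omega_1}-\operatorname{div}\big[Q(q^k,z)\big]+(\operatorname{div}_zQ)(q^k,z),$$

with all coefficients evaluated along $\psi^k$. The right side converges in distributions to the same expression for $\psi$. On the left, the coefficient converges uniformly and $R_{\psi^k}$ is bounded in $L^1$. We may therefore replace the coefficient by its smooth limit. This proves the claim in rank one. In rank zero, apply it to each component of $\eta$. ∎

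**Theorem 1.** *For every regular policy $\psi$,*

$$\overline{\mathcal L}_p(\psi)=\|\Pi R_\psi\|_{L^p(Z)}.$$

*One sequence attains this value for all $p<\infty$. It converges to $\psi$ in $C^{1/2}$, has uniformly bounded residuals, and each of its terms agrees with $\psi$ near $\partial Z$ and near the zeros of $w_\psi$. In particular, $\overline{\mathcal L}_p(\psi)=0$ whenever the steering rank along $\psi$ is defined and at least two almost everywhere.*

*Proof.* Lemma 3 and $|\Pi R|\le|R|$ give the lower bound. The policies of Lemma 2 satisfy

$$\|R_{\tilde\psi}-\Pi R_\psi\|_{L^p}\le\kappa+\kappa^{1/p}\|R_\psi\|_\infty,\qquad\|R_{\tilde\psi}\|_\infty\le\|R_\psi\|_\infty+\kappa.$$

Let $\kappa\to0$. ∎

**Remark 1.** The approximating policies can be replaced by ReLU networks with one hidden layer and growing width. Approximate each policy in $C^1$ by polynomials, write these as sums of ridge functions, and interpolate each ridge function piecewise linearly. This converges in $W^{1,\infty}$, so the residuals converge in $L^\infty$.

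## IV. Controlled Invariant Policies

The policies of Lemma 2 need not have controlled invariant graphs. Their outputs $\eta_1-\psi_1(z)$ need not have valid relative degree either. Both properties are required by the controller of [1], so one might hope that enforcing them exactly restores the loss. We examine this under the following assumption.

**Assumption 1.** The system is in *strict normal form*: $\omega=\omega(\eta_1,z)$.

Every linear single-input system with an output of relative degree $\gamma$ has such coordinates [3]. Under Assumption 1, the output $\eta_1-\psi_1(z)$ has relative degree $\gamma$ everywhere, since $u$ first appears in its $\gamma$-th derivative, with coefficient one.

Write $w=w_\psi$. The graph $\mathcal M_\psi$ is controlled invariant exactly when

$$\psi_i=L_w^{i-1}\psi_1,\qquad i=1,\dots,\gamma.\tag{6}$$

Thus each smooth $\psi_1$ generates one controlled invariant policy. The input that holds the state on its graph is $u_\psi=L_w^\gamma\psi_1$, and $R_\psi=G\,(u^*-u_\psi)$. Let $\overline{\mathcal L}{}^{\,\mathrm{ci}}_p$ be the relaxed loss with the sequence restricted to controlled invariant policies. All $\gamma$ components must still converge uniformly.

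Define the functions of the state

$$a=\partial_{\eta_1}\omega,\qquad b=\eta_2\,\partial_{\eta_1}a+(\partial_za)\,\omega-(\partial_z\omega)\,a,$$

where $b$ is needed only for $\gamma\ge3$. Along a controlled invariant policy they become vector fields on $Z$, and

$$[w,a]\triangleq Da\,w-Dw\,a=b-(L_a\psi_1)\,a.\tag{7}$$

**Definition 4.** A state is *flexible* if either

- $\gamma$ is even and $\omega,a$ are linearly independent there, or
- $\gamma\ge3$ is odd and $\omega,a,b$ are linearly independent there.

### A. Reducing the Loss at Flexible States

**Lemma 4.** *Under Assumption 1, there is $\vartheta<1$, depending only on $\gamma$ and $p$, with the following property. Let $\psi$ be controlled invariant, and let $z_0$ be an interior point with $(\psi(z_0),z_0)$ flexible and $R_\psi(z_0)\neq0$. For every sufficiently small ball $B$ about $z_0$, there are controlled invariant policies $\tilde\psi$, arbitrarily close to $\psi$ in the uniform norm and equal to $\psi$ outside a compact subset of $B$, with*

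$$\int_B|R_{\tilde\psi}|^p\le\vartheta\int_B|R_\psi|^p.$$

*Proof.* Let $\iota=0$ for even $\gamma$ and $\iota=1$ for odd $\gamma$.

*Step 1: A profile with nonzero mean.* Let $g(\tau,s)$ be smooth, $2\pi$-periodic in $s$, and compactly supported in $|\tau|<1$. Define

$$J[g]=(\partial_\tau+\tau^\iota g\,\partial_s)^\gamma g,$$

and let $\langle\cdot\rangle$ denote the mean over $[-1,1]\times[0,2\pi]$. The quantity $\langle J[\varepsilon g]\rangle$ is a polynomial in $\varepsilon$. Since $\tau$-derivatives have zero mean, its quadratic coefficient is $\langle\tau^\iota g\,\partial_s\partial_\tau^{\gamma-1}g\rangle$.

Take $g=g_1(\tau)\cos s+g_2(\tau)\sin s$. After integration by parts, this coefficient is

$$\frac14\int\tau^\iota\big(g_1g_2^{(\gamma-1)}-g_2g_1^{(\gamma-1)}\big)d\tau=\begin{cases}\ \ \frac12\int g_1g_2^{(\gamma-1)}d\tau&\gamma\text{ even},\\[3pt]-\frac{\gamma-1}4\int g_1g_2^{(\gamma-2)}d\tau&\gamma\text{ odd}.\end{cases}$$

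It is nonzero when $g_2$ is a nonzero bump function and $g_1=g_2^{(\gamma-1-\iota)}$. After rescaling, we may therefore fix $g$ so that $J=J[g]$ has $\langle J\rangle\ne0$.

The derivative of $\langle|1-\sigma J|^p\rangle$ at $\sigma=0$ is $-p\langle J\rangle$. So we may also fix $\sigma\neq0$ with

$$\vartheta_0\triangleq\langle|1-\sigma J|^p\rangle<1.$$

*Step 2: Phases.* We construct smooth functions $t(z)$, $\varphi_c(z)$ and $\ell(z,c)$, for $(z,c)$ near $(z_0,0)$, such that

$$L_w\varphi_c=0,\qquad L_a\varphi_c=(t-c)^\iota\,\ell,\tag{8}$$

with $t(z_0)=0$, $L_wt(z_0)=\ell(z_0,0)=1$ and $\nabla\varphi_0(z_0)\neq0$.

If $\iota=0$, let $t$ be affine. Let $\varphi_c=\varphi$ be a first integral of $w$ with $L_a\varphi(z_0)=1$.

If $\iota=1$, the vectors $w,a,[w,a]$ are independent at $z_0$ by (7). Choose first integrals $t,h$ of $a$ such that, at $z_0$,

$$t=0,\qquad L_wt=1,\qquad L_wh=0,\qquad L_{[w,a]}h=1.$$

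Let $\varphi_c$ be the first integral of $w$ that equals $h$ on $\{t=c\}$. Then $\nabla\varphi_0(z_0)=\nabla h(z_0)$, because both gradients agree on $w$ and on the tangent space of $\{t=0\}$. The field $a$ is tangent to $\{t=c\}$, so $L_a\varphi_c$ vanishes there. This gives the factorization in (8). Applying $L_w$ to it yields

$$\ell(z_0,0)=L_wL_a\varphi_0(z_0)=L_{[w,a]}\varphi_0(z_0)=1.$$

*Step 3: The perturbation.* Write $r(z)=u^*(\psi(z),z)-u_\psi(z)$ and $\rho=\sigma r(z_0)\neq0$. Take $\chi\in C_c^\infty(B,[0,1])$ and a small $\mu>0$. On each slab $|t-c|\le\mu$, with $c\in2\mu\mathbb Z$, put

$$\tau=\frac{t-c}{\mu},\qquad s=\frac{\varphi_c}{\rho\,\mu^{\gamma+1+\iota}},\qquad v=\rho\,\mu^\gamma\chi\,g(\tau,s).$$

The function $v$ is smooth, since it vanishes near the faces of the slabs. Let $\tilde\psi$ be the controlled invariant policy generated by $\psi_1+v$, with zero dynamics $\tilde w$.

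In this step, $O(\mu^k)$ denotes $\mu^k$ times a function of $(z,c,\tau,s,\mu)$ that is smooth up to $\mu=0$ and periodic in $s$. Taylor's formula gives $\tilde w=w+va+O(\mu^{2\gamma})$. By (8),

$$L_{\tilde w}\tau=\mu^{-1}\big(L_wt+O(\mu^\gamma)\big),\qquad L_{\tilde w}s=\mu^{-1}\big(\chi\ell\,\tau^\iota g+O(\mu^{\gamma-\iota})\big).$$

Hence every $H=O(1)$ satisfies $L_{\tilde w}H=\mu^{-1}(\mathcal AH+O(\mu))$, where

$$\mathcal A=(L_wt)\,\partial_\tau+\chi\ell\,\tau^\iota g\,\partial_s$$

treats $z$ and $c$ as parameters. Induction on $j=0,\dots,\gamma$ gives

$$L_{\tilde w}^j\psi_1=L_w^j\psi_1+O(\mu^{\gamma+1-j}),\qquad L_{\tilde w}^jv=\rho\,\mu^{\gamma-j}\big(\mathcal A^j(\chi g)+O(\mu)\big).$$

The cases $j<\gamma$ show that $\tilde\psi\to\psi$ uniformly as $\mu\to0$. The case $j=\gamma$, with the continuity of $u^*$, shows that the new scalar residual is

$$\tilde r=r-\rho\,\mathcal A^\gamma(\chi g)+o(1),\tag{9}$$

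uniformly on $B$.

*Step 4: Averaging.* As $\mu\to0$, the pair $(\tau,\ s\bmod2\pi)$ equidistributes over $B$. To see this, test with $\chi_1(z)\chi_2(\tau)e^{\mathrm ins}$, where $\chi_1,\chi_2$ are smooth with compact support in $B$ and $(-1,1)$. For $n\neq0$, one integration by parts along $\nabla\varphi_c$ in each slab bounds the total integral by a constant times $\mu^{\gamma+\iota}$. For $n=0$, the claim is periodic averaging in the coordinate $t$. Consequently, the mean of $|1-\sigma J(\tau,s)|^p$ over $B$ tends to $\vartheta_0$.

The function $\mathcal A^\gamma(\chi g)$ is bounded independently of the small ball $B$ and of $\chi$. Where $\chi=1$, it is uniformly close to $J$ when $B$ and $\mu$ are small. Choose $B$ small, then $\chi$ equal to one on nearly all of $B$, and then $\mu$ small. By (9), the mean of $|\tilde r|^p$ over $B$ is as close as we wish to $\vartheta_0|r(z_0)|^p$. The mean of $|r|^p$ is as close as we wish to $|r(z_0)|^p$. The lemma follows with $\vartheta=(1+\vartheta_0)/2$. ∎

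### B. The Role of Parity

When $d=2$ and $\gamma$ is odd, no state is flexible, and there is a real obstruction. Trajectories are locally graphs $y(t)$, and the input appears in $y^{(\gamma+1)}$. A derivative of even order is an Euler–Lagrange expression. Its weighted integral over a family of curves filling a planar region reduces to terms of lower order.

**Lemma 5.** *Let Assumption 1 hold with $d=2$ and $\gamma$ odd. Let controlled invariant policies $\psi^k$ converge uniformly to a controlled invariant policy $\psi$, with $\mathcal L_1(\psi^k)$ bounded. Then $R_{\psi^k}\to R_\psi$ in distributions on the set of interior points where $\omega,a$ are independent along $\psi$.*

*Proof.* Work locally, relabel so that $\omega_1\ne0$, and write $z=(t,y)$ and $\gamma=2n-1$. For any controlled invariant policy near $\psi$, define

$$y_0=y,\qquad y_1=\omega_2/\omega_1,\qquad \mathcal T=\partial_t+y_1\partial_y,\qquad y_{i+1}=\mathcal Ty_i,$$

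with $\omega$ evaluated along that policy. By (6), the functions $y_1,\dots,y_\gamma$ are fixed smooth functions of the state, evaluated along the policy. Likewise,

$$y_{2n}=\beta_0+\beta_1u,\qquad\beta_1=\omega_1^{-\gamma}\,\partial_{\eta_1}(\omega_2/\omega_1)\neq0,\tag{10}$$

where $u$ is the input holding the state on the graph, and $\beta_0,\beta_1$ are smooth functions of the state.

We have $\partial_yy_{i+1}=\partial_t(\partial_yy_i)+\partial_y(y_1\partial_yy_i)$. So for smooth compactly supported $h$,

$$\int h\,\partial_yy_{i+1}=-\int(\mathcal Th)\,\partial_yy_i .$$

Since $\partial_yy_0=1$, iteration gives $\int h\,\partial_yy_n=(-1)^n\int\mathcal T^nh$. Taking $h=\chi y_n$ for a test function $\chi$, we obtain

$$\int\mathcal T^n(\chi y_n)=\frac{(-1)^{n+1}}2\int y_n^2\,\partial_y\chi .$$

By the Leibniz rule, $\mathcal T^n(\chi y_n)-\chi y_{2n}$ is a polynomial in $y_1,\dots,y_{2n-1}$ and the derivatives of $\chi$. Therefore $\int\chi y_{2n}$ depends continuously on the policy in the uniform norm.

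Substitute $u=u^*-G^\top R$ in (10). It follows that $\beta_1(\psi^k,z)R_{\psi^k}\to\beta_1(\psi,z)R_\psi$ in distributions. As in Lemma 3, the $L^1$ bound lets us replace the coefficient by its limit, which is smooth and nonzero. ∎

**Theorem 2.** *Let Assumption 1 hold, and let $\psi$ be a controlled invariant policy.*

*(a) If $(\psi(z),z)$ is flexible for almost every $z$, then $\overline{\mathcal L}{}^{\,\mathrm{ci}}_p(\psi)=0$.*

*(b) Suppose that $\gamma=1$, or that $d=2$ and $\gamma$ is odd. If $\omega,a$ are independent along $\psi$ for almost every $z$, then $\overline{\mathcal L}{}^{\,\mathrm{ci}}_p(\psi)=\mathcal L_p(\psi)$.*

*Proof.* (a) Given $\kappa>0$, choose an open $U$ whose closure is a compact set of interior points at which $(\psi(z),z)$ is flexible, with $\int_{Z\setminus U}|R_\psi|^p<\kappa$. Flexibility is an open condition on the state. So there is $\delta\in(0,\kappa)$ such that every policy within $\delta$ of $\psi$ passes through flexible states over $U$.

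Take any controlled invariant policy at distance less than $\delta$ from $\psi$, with residual $R$. Vitali's theorem gives finitely many disjoint balls in $\{z\in U:R(z)\ne0\}$, admissible for Lemma 4, that carry at least half of $\int_U|R|^p$. Applying the lemma in each ball multiplies this integral by at most $(1+\vartheta)/2$. The change in the policy is arbitrarily small and supported in $U$.

Starting from $\psi$, finitely many repetitions give a controlled invariant policy within $\delta$ of $\psi$ with $\mathcal L_p^p<2\kappa$.

(b) If $\gamma=1$, every policy is controlled invariant. The steering rank along $\psi$ is one and $\Pi=1$ almost everywhere, so Theorem 1 applies. In the other case, Lemma 5 gives the lower bound and the constant sequence attains it. ∎

For controllable linear systems with $d\ge2$, the two cases are exhaustive.

**Corollary 1.** *Let $\omega=A_zz+a\eta_1$, with $(A_z,a)$ controllable and $d\ge2$. On the set of all controlled invariant policies,*

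$$\overline{\mathcal L}{}^{\,\mathrm{ci}}_p=\begin{cases}\mathcal L_p&\text{if }\gamma=1,\text{ or if }d=2\text{ and }\gamma\text{ is odd},\\0&\text{otherwise.}\end{cases}$$

*Proof.* Here $a\ne0$ and $b=-A_za$. The vectors $\omega,a$ are dependent exactly when $A_zz\in\operatorname{span}(a)$. If $d\ge3$, then $a,A_za$ are independent, and $\omega,a,b$ are dependent exactly when $A_zz\in\operatorname{span}(a,A_za)$. By controllability, each condition defines a proper subspace of $z$, which has measure zero. Apply Theorem 2. ∎

## V. Stability from a Small Loss

### A. A Hölder Condition

The approximations in Theorem 1 converge in $C^{1/2}$. A bound with any larger exponent makes the loss a certificate of practical stability.

**Assumption 2.** Let $\mathcal X=\mathcal N\times Z$, with $\mathcal N\subset\mathbb R^\gamma$ compact and convex. On $\mathcal X$, the feedback $u^*$ is Lipschitz, and there are a $C^1$ function $V$ and constants $k_i>0$ with

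$$k_1|\zeta|^2\le V\le k_2|\zeta|^2,\qquad\nabla V\cdot(f,\omega)\le-k_3|\zeta|^2,\qquad|\nabla V|\le k_4|\zeta|.$$

We use Young's inequality [16] in the following form. If $\alpha>1/2$ and $g,h$ are smooth on an interval of length $l$, with $g$ vanishing at an endpoint, then

$$\Big|\int g\,dh\Big|\le C_\alpha[g]_\alpha[h]_\alpha\,l^{2\alpha}.\tag{11}$$

**Theorem 3.** *Let Assumption 2 hold, and fix $\alpha\in(1/2,1]$, $p$ and $M$. There are $C,\lambda>0$ with the following property. Suppose that a policy $\psi:Z\to\mathcal N$ satisfies*

$$[\psi]_\alpha\le M,\qquad\mathcal L_p(\psi)\le\varepsilon^{2\alpha-1+d/p}$$

*for some $\varepsilon\in(0,1]$. Then along its zero dynamics, $\zeta=(\psi(z),z)$ satisfies*

$$|\zeta(t)|\le Ce^{-\lambda t}|\zeta(0)|+C\varepsilon^{2\alpha-1}\tag{12}$$

*for as long as $\operatorname{dist}(z,\partial Z)>\varepsilon$.*

*Proof.* All constants below are independent of $\psi$ and $\varepsilon$. Let $\varrho_\varepsilon$ be a standard nonnegative mollifier supported in the ball of radius $\varepsilon$. Put $\psi_\varepsilon=\varrho_\varepsilon*\psi$ and $w=w_\psi$. Then $\psi_\varepsilon$ takes values in $\mathcal N$, $|\psi_\varepsilon-\psi|\le M\varepsilon^\alpha$, and $[w]_\alpha\le C$. We have

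$$D\psi_\varepsilon(z)\,w(z)=\varrho_\varepsilon*\big(f(\psi,\cdot)-R_\psi\big)(z)+\sum_j\int g_j(y)\,\partial_j\psi(y)\,dy,$$

where $g_j(y)=\varrho_\varepsilon(z-y)\,(w_j(z)-w_j(y))$.

By the Lipschitz bound on $f$ and Hölder's inequality, the convolution differs from $f(\psi_\varepsilon(z),z)$ by at most $C\varepsilon^\alpha+C\varepsilon^{-d/p}\mathcal L_p(\psi)$.

The function $g_j$ is supported in the ball of radius $\varepsilon$ about $z$, and $[g_j]_\alpha\le C\varepsilon^{-d}$. By (11), its integral against $\partial_j\psi$ on each chord in direction $j$ is at most $C\varepsilon^{2\alpha-d}$. Integrating over the chords gives $C\varepsilon^{2\alpha-1}$.

Therefore, along $\dot z=w(z)$, the curve $\zeta_\varepsilon=(\psi_\varepsilon(z),z)$ solves the closed-loop equation up to a disturbance of size $\Delta\le C\varepsilon^{2\alpha-1}$. Along this curve,

$$\dot V\le-k_3|\zeta_\varepsilon|^2+k_4|\zeta_\varepsilon|\Delta\le-\frac{k_3}{2k_2}V+\frac{k_4^2}{2k_3}\Delta^2.$$

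Integrating, and using $|\zeta-\zeta_\varepsilon|\le M\varepsilon^\alpha$, gives (12). ∎

### B. Application to the Cartpole

After partial feedback linearization and scaling, the cartpole is

$$\ddot x=u,\qquad\ddot\theta=\sin\theta-u\cos\theta.$$

Take $\eta=(x,\dot x)$ and $z=(\theta,p_\theta)$, where $p_\theta=\dot\theta+\dot x\cos\theta$. Then

$$\omega=\big(p_\theta-\eta_2\cos\theta,\ \ \sin\theta\,(1-\eta_2p_\theta+\eta_2^2\cos\theta)\big).$$

**Corollary 2.** *Let $u^*$ be $C^1$ near the origin, with $u^*(0)=0$ and a Hurwitz closed-loop linearization. Let $Z\subset\{|\theta|<\pi\}$ be sufficiently small; if $u^*$ is linear, any box in this strip is allowed. There are policies $\psi^k$, bounded in $C^{1/2}$ and with $\psi^k(0)=0$, such that:*

1. *$\mathcal L_p(\psi^k)\to0$ for every $p<\infty$.*
2. *Their zero dynamics converge uniformly to the free pendulum $\dot\theta=p_\theta$, $\dot p_\theta=\sin\theta$.*
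3. *For almost every $z_0\in Z$, the zero dynamics trajectory from $z_0$ leaves $Z$ for all large $k$.*

*Proof.* We have $\partial_{\eta_1}u^*(0)\neq0$, since otherwise the first column of the closed-loop matrix would vanish. The implicit function theorem gives a $C^1$ function $\bar x$ on a small box with

$$u^*(\bar x(z),0,z)=0,\qquad\bar x(0)=0.$$

If $u^*$ is linear, $\bar x$ is linear and globally defined. Choose smooth $x_k\to\bar x$ in $C^1(Z)$ with $x_k(0)=0$, and consider the policies $(x_k,0)$.

At $\eta_2=0$,

$$\omega=(p_\theta,\sin\theta),\qquad\det(\omega,\partial_{\eta_2}\omega)=\sin\theta\,(\cos\theta-p_\theta^2).$$

The determinant is nonzero almost everywhere, and $\partial_{\eta_1}\omega\equiv0$. So these policies are regular, with steering rank one and $\Pi=\operatorname{diag}(0,1)$. The second component of their residual is $u^*(x_k(z),0,z)$, which tends to zero uniformly. Lemma 2 with $\kappa\to0$ now gives policies $\psi^k$ converging to $(\bar x,0)$ in $C^{1/2}$ and satisfying the first two claims.

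Every free pendulum trajectory with $p_\theta^2/2+\cos\theta\ne1$ reaches $|\theta|=\pi$ in finite time. Gronwall's inequality then gives the third claim. ∎

The hypotheses on $u^*$ hold for LQR. They also hold for the locally optimal feedback of a positive definite quadratic cost, which is $C^1$ near the origin with LQR as its linear part [19].

Corollary 2 shows that the Hölder threshold in Theorem 3 is sharp. On a small $\mathcal X$, Assumption 2 holds with a quadratic $V$, and we can shrink $Z$ so that the policies take values in $\mathcal N$. Trajectories starting arbitrarily near the origin then reach $\partial Z$ while the loss tends to zero. So for $\alpha\le1/2$, no estimate of the form (12) can hold with a remainder and a boundary margin that vanish with the loss.

Exact controlled invariance does not prevent this failure for the linearized cartpole in strict normal form. With $z=(x+\theta,\ \dot x+\dot\theta)$, we have

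$$\omega=(z_2,\ z_1-\eta_1),\qquad\gamma=2.$$

Corollary 1 gives controlled invariant policies $\psi^k\to0$, each with valid relative degree everywhere, whose inputs $u_{\psi^k}$ differ from LQR by amounts tending to zero in $L^p$. Their zero dynamics converge to the saddle $\ddot z_1=z_1$. Hence, under any controller that keeps the state on $\mathcal M_{\psi^k}$, the trajectory from almost every $z_0$ leaves $Z$ for large $k$.

Finally, take two copies of this linear system, as for a pole balanced on a cart moving in a plane. Then $z_1,z_2,\eta_1\in\mathbb R^2$, and the steering rank is two wherever $z_2\neq0$. By Theorem 1, *every* policy is a $C^{1/2}$ limit of policies with vanishing loss.

## VI. Conclusion

We computed the relaxation of the invariance loss at regular policies and found that it retains only the part of the residual with a conservation form. For controlled invariant policies in strict normal form, under independence conditions, the loss survives or disappears according to the relative degree and the number of unactuated states. On the cartpole, vanishing loss is compatible with a falling pole.

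Under Assumption 2, a Hölder bound of exponent above $1/2$ restores a stability guarantee. In particular, a bound on the Lipschitz constant of the policy suffices. The one-step loss of [2] contains no derivative of the policy, so our constructions do not apply to it. Open problems include the controlled invariant case when $\omega$ depends on $\eta_2$, and the network size needed to hide a given residual.
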